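# A Trichotomy for Clustering of Histories in Factored Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering of observation histories shrinks some decentralized POMDPs (Dec-POMDPs) enormously and others not at all, and it has been open which types of problems admit it. We settle this question for types defined by a dependency structure, which says what affects each state factor and which agents observe it, after what delay. Every factor may depend on its own past, the bounded reward may depend on everything, and we take the worst case over instances with fixed, sufficiently large domain sizes. Exactly three behaviors occur, and a polynomial-time graph test tells them apart. In the first class, a number of clusters independent of the horizon $h$ preserves the optimal value. In the second, lossless clustering needs $2^{\Theta(h)}$ clusters, but polynomially many suffice for any inverse-polynomial loss. In the third, $2^{\Omega(h)}$ clusters are needed for some inverse-polynomial loss, and $2^{h^{\Omega(1)}}$ even for a loss of $\sqrt h$. For structures without delays, we also determine exactly when agents can always act optimally on their individual beliefs over states.

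**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Decentralized POMDPs, history clustering, information structures, memory lower bounds

## 1. INTRODUCTION

An agent that acts under uncertainty has to decide what to remember. On its own, it can keep the current state if that is visible, and a belief over states otherwise. In a team, an old observation may also matter because of what it reveals about a teammate. Policies for Dec-POMDPs are therefore defined on entire histories, of which there are exponentially many.

Oliehoek, Whiteson and Spaan [19] showed that probabilistically equivalent histories can be merged at no cost. Their method and its descendants [17, 9] lengthened the horizons that planners can reach, but the gains vary widely between problems. They left open for which types of problems lossless clustering is effective, and for which it helps to cluster approximately, for instance by individual beliefs over states [19, Section 6.3].

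This paper answers these questions for the dependency structures of Section 2, in which factors may depend on their own past and rewards may depend on all factors and actions. We prove that every such structure falls in one of three classes. The table gives the number of clusters needed, in the worst case over instances with fixed, sufficiently large domain sizes and rewards in $[-1,1]$.

| Class | No loss | Total loss at most 1 |
|---|---|---|
| I | $O(1)$ | $O(1)$ |
| II | $2^{\Theta(h)}$ | $h^{\Theta(1)}$ |
| III | $2^{\Theta(h)}$ | $2^{h^{\Theta(1)}}$ |

The lower bounds apply to every clustering criterion, including ones that inspect the rewards or an optimal policy.

Earlier work mostly supplies sufficient conditions for compression. Local states suffice under transition independence [4, 7]. Small statistics exist under delayed sharing [1, 15], partial history sharing [16] and control sharing [13]. There are also general conditions for exact and approximate compression [22, 8] and graphical tests for irrelevant observations [14]. Our upper bounds combine these ideas, and the closest predecessor is Mahajan [13]. Our main contribution is the converse: for *every* structure that this combination does not cover, no polynomial-size compression exists in the worst case. In this sense the common information approach is complete.

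Other studies of structure concern computational complexity [7, 2, 12], sample complexity [3], or decidability in distributed synthesis [5]. Trade-offs between memory and value have been studied for a single agent [11]. To our knowledge, factored structures have not previously been classified by the memory they require.

## 2. THE FACTORED DEC-POMDP MODEL

We use a factored model [18] in which observations are state factors. A *structure* $G$ consists of:

- a set of agents $\{1,\dots,n\}$ and a finite set $F$ of factors;
- for each factor $v$, a set of parents $\mathrm{pa}(v)\subseteq F$ with $v\in\mathrm{pa}(v)$;
- for each factor $v$, the set $\mathrm{act}(v)$ of agents whose actions may affect it;
- for each agent $i$ and factor $v$, a delay $d(i,v)\in\{0,1,2,\dots\}\cup\{\infty\}$.

Agent $i$ *sees* the factors in $O_i=\{v:d(i,v)<\infty\}$. The *audience* of $v$ is $W(v)=\{i:v\in O_i\}$. We write $D$ for the largest finite delay, or 0 if there is none.

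An *instance* of $G$ specifies finite factor domains and action sets, independent initial distributions for the factors, a reward $R(s,a)\in[-1,1]$, and stationary transitions

$$T(s'\mid s,a)=\prod_{v\in F}T_v\big(s'_v\mid s_{\mathrm{pa}(v)},a_{\mathrm{act}(v)}\big).$$

The structure may designate parents other than $v$ to be read from $s'$ instead of $s$, provided that no cycle arises. An instance has *size* $m$ if every factor domain and action set has at most $m$ elements.

At stage $t\in\{0,\dots,h-1\}$, the observation $o_i^t$ consists of the values $s_v^{t-d(i,v)}$ for all $v$ with $d(i,v)\le t$. A noisy sensor or an observed action is represented by an additional factor. Policies map observation histories to actions. We write $V(\pi)$ for the expected total reward of a joint policy and $V^*$ for its maximum.

## 3. POLICIES VIA CLUSTERS

Histories that are clustered receive the same future policy. As in the bootstrapped clustering of [19], agent $i$ then only has to track its cluster $\theta_i^t\in\Theta_i^t$:

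$$\theta_i^t=g_i^t(\theta_i^{t-1},o_i^t),\qquad a_i^t=\delta_i^t(\theta_i^t).$$

Here $\theta_i^{-1}$ is a constant and the maps are arbitrary. The *width* of the joint policy is $\max_{i,t}|\Theta_i^t|$. For a policy tree, the least possible width is the largest number of distinct subtrees on one level. This is the quantity that memory-bounded dynamic programming limits [21].

**Definition 1.** $N(m,h,\varepsilon)$ is the least number such that every instance of $G$ of size $m$ has, for horizon $h$, a joint policy of at most that width with $V(\pi)\ge V^*-\varepsilon$.

Randomizing the maps, even with shared randomness, does not reduce $N$, because the best realization can be fixed in advance.

## 4. THE TRICHOTOMY

### 4.1 Audience Criterion

The *family* of a factor contains everything that can reach it in one transition, directly or through an agent:

$$\mathrm{fam}(v)=\mathrm{pa}(v)\cup\bigcup_{i\in\mathrm{act}(v)}O_i .$$

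The *coupling graph* joins two factors if they belong to a common family. For a connected component $K$, let $W(K)=\bigcup_{v\in K}W(v)$. A factor $v\in K$ is *public* if $W(v)=W(K)$. An edge is *mixed* if its endpoints have different audiences.

**Criterion 1 (Audiences).** *A structure is in*

- *class I if it has no mixed edge;*
- *class II if it has a mixed edge and every mixed edge has a public endpoint;*
- *class III if some mixed edge has no public endpoint.*

*Remark 1.* The class can be computed in time polynomial in the numbers of factors and agents. It depends on which delays are finite, but not on their values.

*Remark 2.* A mixed edge lets some agent hold a belief about a factor it cannot see. If the evidence behind that belief is public, every agent concerned can track it. Otherwise, a second agent can be forced to hold a belief about the belief.

We prove the upper bounds in Theorem 2. Lemma 3 is a device for embedding hard problems in an arbitrary structure, and Theorems 4 and 5 use it for the lower bounds. Theorem 6 assembles the classification.

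### 4.2 Structures That Admit Clustering

We need a version of the standard covering argument for POMDPs.

**Lemma 1 (Covering).** *Consider a POMDP with at most $\sigma$ states, horizon $H$ and rewards in $[-1,1]$. Its kernels, rewards, and finite action and observation sets may vary with the stage. For each $\varepsilon>0$ it has an $\varepsilon$-optimal policy of width at most $\lceil 2H^2/\varepsilon\rceil^{\sigma}$.*

*Proof.* Cover $[-H,H]^\sigma$ by that many boxes of side at most $\varepsilon/H$. Take an optimal policy tree and process its levels from last to first. Each subtree on the current level has a vector of values, one per state. Among the subtrees whose vectors fall in one box, choose one and substitute it for the others. This loses at most $\varepsilon/H$ per level and creates no new subtree on a later level. □

**Theorem 2 (Upper bounds).** *For each $G$ and $m$ there is a constant $C$ with the following properties. In class I, $N(m,h,0)\le C$ for all $h$. In class II, $N(m,h,\varepsilon)\le(2+h^2/\varepsilon)^C$ for all $h$ and $\varepsilon>0$.*

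*Proof.* See appendix. □

### 4.3 Structures That Resist Clustering

A path in the coupling graph need not carry information in either direction. Two adjacent factors may merely have a common child, or be linked by an agent who is free to misreport them. We therefore let the factors on the path evolve independently, and pay the team only while they happen to agree.

**Definition 2.** Let $w_0,\dots,w_\ell$ be factors, not necessarily distinct, such that consecutive ones belong to a common family. Let $L\ge2$ be an integer and put $\Lambda=D+2$. In a *chain instance*, factor $w_j$ stores a *signal* $X_j$. For each $j\ge1$, some factor whose family contains $w_{j-1}$ and $w_j$ stores a binary *flag* $j$. Every factor also stores the stage modulo $\Lambda$, which divides time into *rounds* with positions $0,\dots,D+1$.

Initially the flags are lowered, and the signals have fixed values that indicate no restart. A round proceeds as follows.

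1. On entering position 0, except in the first round, each signal independently *restarts* with probability $1/L$ and is redrawn from a fixed distribution. Otherwise it takes a step of its own Markov chain. Its value shows whether it has just restarted, and is held for the rest of the round.
2. At position $D$, each agent reports, as part of its action, the signals stored in the factors it sees. It has observed them by then. If any report is false, the reward is $-1$.
3. On entering position $D+1$, flag $j$ reads $X_{j-1}$ and $X_j$, from a parent if possible and otherwise from a report. It is raised if both have restarted and lowered if exactly one has. If neither has, a lowered flag stays lowered, and a raised flag *survives* with a probability determined by the two values.
4. At position $D+1$, if all flags are raised, the team earns a *payoff* in $[-1,1]$ that depends on the signals and actions. The reward is the payoff multiplied by $\rho=1/(2(\ell+1)L)$.

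All other rewards are zero.

A chain instance is a stationary instance of $G$. It does not matter whether a parent is read from $s$ or $s'$, since signals do not change in step 3.

An *episode* begins in a round in which all signals restart, and ends just before the next restart of any signal. Its rounds have *ages* $0,1,2,\dots$. It is *alive* at age $t$ if it has lasted that long and all flags are still raised. An *ideal episode* starts from a given past, but computes the flags from the true signals whatever is reported. Its payoff is zero once it is no longer alive.

**Lemma 3 (Episodes).** *Let $\pi^\circ$ be a truthful joint policy whose expected payoff at each age of an ideal episode is the same for every starting round and past. Suppose that, for every starting round and past, the expected payoffs of a joint policy $\pi$ in an ideal episode*

*(a) are at most those of $\pi^\circ$ at every age, and*

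*(b) fall short of them by at least $\Delta$ in total over ages $0,\dots,t^*$, whenever these ages fit in the horizon.*

*If $h\ge2\Lambda(t^*+2)$, then*

$$V^*-V(\pi)\ \ge\ \frac{\Delta\,h}{4\Lambda(\ell+1)L^{\ell+2}}. \tag{1}$$

*Proof.* See appendix. □

In the next two theorems, $m_0$ depends only on $G$.

**Theorem 4 (One mixed edge).** *If $G$ has a mixed edge, it has an instance of size $m_0$ with the following property. For all integers $\nu\ge1$ and $h\ge2\Lambda(4\nu+5)$, every joint policy of width less than $2^\nu$ loses at least $48^{-(4\nu+3)}h/(64\Lambda)$.*

*Proof.* See appendix. The construction writes binary numbers into a belief, in the manner of Rabin [20]. □

That loss is exponentially small in the number of bits to be remembered, as Theorem 2 requires in class II. In class III the loss can be made polynomially small.

Let $\{u,v\}$ be a mixed edge with no public endpoint. After renaming, agent 1 sees $u$ but not $v$. Since $u$ is not public, some agent 2 sees a factor in the same component but does not see $u$. Let $u=p_0,\dots,p_k$ be a shortest path from $u$ to $O_2$. Then $k\ge1$, and agent 2 sees none of $p_0,\dots,p_{k-1}$.

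**Theorem 5 (Beliefs about beliefs).** *Let $G$ be in class III, with $k$ as above. There is $c_G>0$ such that for each integer $L\ge2$, some instance of size $m_0$ has the following property. For all $h\ge2\Lambda(4L+2)$, every joint policy of width at most $\frac12e^{L/8}$ loses at least $c_G\,h\,L^{-(2k+3)}$.*

*Proof.* See appendix. □

The idea is as follows. Agent 2 watches a stream of random bits. At a random age $j$, known to agent 1 but not to agent 2, the state retains the current bit. The state is too small to retain $j$, but the belief of agent 1 retains it: its odds on a hidden bit drift one way until age $j$ and then drift back. At age $2j$ the odds are even, and its best move is to call for the retained bit. Agent 2 cannot foresee the call, so it must be ready to replay the whole stream.

Comparing two durations by survival probabilities goes back to Freivalds [6]. The final counting step is the usual one for the index function [10].

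### 4.4 Proof of the Trichotomy

**Theorem 6 (Trichotomy).** *For every structure $G$ there is $m_0$ such that for each $m\ge m_0$ there are $c,C>0$ with the following property. For all $h\ge C$ and $0\le\varepsilon\le\sqrt h$, reading $h/0$ as $\infty$, the number $N=N(m,h,\varepsilon)$ satisfies*

$$\begin{array}{ll}
\text{class I:} & N\le C,\\[2pt]
\text{class II:} & c\min\{h,\log(h/\varepsilon)\}\le\log N\le C\min\{h,\log(h/\varepsilon)\},\\[2pt]
\text{class III:} & c\min\{h,(h/\varepsilon)^c\}\le\log N\le Ch.
\end{array}$$

*Proof.* An agent has at most $m^{|F|h}$ histories at any stage, so $\log N=O(h)$. The other upper bounds follow from Theorem 2, because $h^2/\varepsilon\le(h/\varepsilon)^3$.

For the lower bounds, note that $h/\varepsilon\ge\sqrt h$ is large, and let $c'>0$ be a sufficiently small constant. In class II, apply Theorem 4 with $\nu=\lfloor c'\min\{h,\log(h/\varepsilon)\}\rfloor$. In class III, apply Theorem 5 with $L=\lfloor c'\min\{h,(h/\varepsilon)^{1/(2k+3)}\}\rfloor$. In each case the condition on $h$ holds and the loss exceeds $\varepsilon$. □

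## 5. CONSEQUENCES

### 5.1 Familiar structures

Criterion 1 classifies the following examples by inspection.

| Structure | Class |
|---|---|
| Transition-independent Dec-MDPs [4], such as Recycling Robots | I |
| Every factor reaches every agent after a bounded delay | I |
| A hidden state, with all sensor factors shared after bounded delays | II |
| Locally observed states that interact only through public factors and actions [13] | II |
| Independent POMDPs coupled by the reward | II |
| Two agents who each see only their own factor, one factor being a parent of the other | III |
| A chain $v\to u\to w$ unaffected by actions, with $O_1=\{u,w\}$ and $O_2=\{w\}$ | III |

Thus one added dependency takes a transition-independent problem from class I to class III. The last row shows that neither nested information nor the absence of signaling prevents the blow-up. In both of these rows $k=1$, so a total loss of at most 1 can require $2^{\Omega(h^{1/5})}$ clusters.

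Theorem 6 also limits the search for sufficient statistics. Suppose that each agent acts on a recursively updated statistic with a fixed number of coordinates, each stored in $\mathrm{polylog}(h)$ bits. The width is then $2^{\mathrm{polylog}(h)}$. In class III, no such statistic can guarantee a loss of at most $\sqrt h$.

### 5.2 Private noisy sensors

Many benchmarks have no exactly observed factors. To cover them, suppose that at each stage $t\ge1$ agent $i$ receives only a sensor reading with at most $m$ values. Its distribution is an arbitrary function of $s^t_{O_i}$, and readings are independent given the states. Define the coupling graph from the sets $O_i$ as before.

**Corollary 7 (Private sensors).** *In this model, if $|W(K)|\le1$ for every component $K$, the class II upper bound holds. Otherwise the class III lower bound holds.*

*Proof.* See appendix. □

With private sensors, then, polynomial clustering is guaranteed only when no two agents sense the same component. Structure alone does not account for the clustering that [19] found in Dec-Tiger.

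### 5.3 Clustering by individual beliefs

Call a joint policy *belief-based* if, under it, each agent acts identically after any two possible histories of equal length that induce the same distribution over the current state. This corresponds to the approximation proposed in [19, equation (13)].

**Theorem 8 (Individual beliefs).** *Let $D=0$. Every instance of $G$ has an optimal belief-based joint policy for every horizon if and only if, within each component, all nonempty audiences are equal.*

*Proof.* See appendix. □

Individual beliefs therefore fail even in part of class II. The clusters of Theorem 2 instead combine a summary of the public history with current private values.

### 5.4 Discussion

The classification concerns the size of policies, not the time needed to find them. The constants in Theorem 2 can be very large, and its clusters need not be those of probabilistic equivalence.

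The lower bounds are worst-case statements, so particular instances may cluster well for numerical reasons. In class II a single hard instance serves for all $h$ and $\varepsilon$. In class III the domain sizes are fixed, but the probabilities and rewards depend on $L$.

The lower bounds also use that factors can remember their own values and that the reward has unrestricted scope. Forbidding either could make further structures compressible. We leave that open, along with the finer classification for a loss proportional to $h$.

## 6. CONCLUSIONS

We classified factored Dec-POMDP structures, with self-dependent factors and unrestricted reward scopes, by the worst-case number of history clusters they require. Lossless clustering into boundedly many clusters is guaranteed exactly when coupled factors have equal audiences. Approximate clustering into polynomially many is guaranteed exactly when audiences change only at public factors. In every other structure, one agent can be forced to reason about the belief of another, and no clustering criterion keeps near-optimal policies polynomial in size.

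## APPENDIX

**Proof of Theorem 2.** For a component $K$, let $K_0$ be its set of public factors. Call the connected components of $K\setminus K_0$ its *blocks*, and call the sets $K_0$ and the blocks *cells*. No mixed edge joins two non-public factors, so each cell $P$ has a single audience $W(P)$. Whoever sees a block of $K$ also sees $K_0$. In class I there are no blocks.

A family is a clique, so it lies in some $K_0$ or in $K_0\cup B$ for a single block $B$. Call agent $i$ *blind* if $O_i=\emptyset$, and *active* if it is not blind and belongs to some $\mathrm{act}(v)$. For an active agent, $O_i\subseteq\mathrm{fam}(v)$, so $O_i$ equals some $K_0$ or $K_0\cup B$. We call $K_0$ or $B$, respectively, its *home*.

*Step 1: removing delays* (compare [1, 15]). We may assume $h>D$. Put $H=h-D$. At stage $t$, the history of agent $i$ consists of an *old part* $s_{O_i}^{\le t-D}$ and a *recent part*

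$$\big(s_v^r:\ v\in O_i,\ t-D<r\le t-d(i,v)\big),$$

with blanks for negative $r$. A *rule* maps recent parts to actions, and a policy selects the rule for stage $t$ from the old part. Take an optimal pure joint policy. Fix its rules for stages $t<D$ and the action sequences of the blind agents. This fixes the expected rewards at stages $t<D$ and preserves the optimum.

Define a new problem with stages $\tau=0,\dots,H-1$. The *decision* $\alpha_i^\tau$ is the rule for stage $\tau+D$. Each cell $P$ has a variable $x_P^\tau$. It holds $s_P^{\tau-D},\dots,s_P^\tau$ and the rules for stages $\tau,\dots,\tau+D-1$ of the agents with home $P$. These variables are initially independent, and their domains are bounded in terms of $G$ and $m$.

In the new problem, agents observe the variables of the cells they see without delay. The stored rules reveal nothing extra under a pure policy, because whoever sees $P$ sees everything that the agents with home $P$ see.

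The stored rules and the fixed action sequences govern all transitions from stage $\tau$ to $\tau+D$. Hence the conditional expectation of the reward at stage $\tau+D$, given everything up to stage $\tau$, is a function $r^\tau(x^\tau,\alpha^\tau)\in[-1,1]$. We take it as the new reward. Pure policies of the two problems then correspond, and their values differ by a constant.

The transition kernel is a product over components. Within $K$, write $x_0$ for the variable of $K_0$, and $\alpha_0,\alpha_B$ for the decisions of the agents with home $K_0$ or $B$. Each family meets at most one block, so the kernel of $K$ has the form

$$\varphi_0^\tau(x_0',x_0,\alpha_0)\prod_B\varphi_B^\tau(x_0',x_B',x_0,x_B,\alpha_0,\alpha_B) \tag{2}$$

with nonnegative terms.

*Step 2: forgetting the history of blocks* (following [13]). At first, the arguments of a decision are the histories of the cells that its agent sees. We treat the blocks one at a time, replacing the argument $x_B^{\le\tau}$ by $x_B^\tau$ without loss.

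Let $B$ be a block of $K$, and fix the policies of the agents outside $W(B)$. A *prescription* $\gamma^\tau$ gives each agent in $W(B)$ a map from its current arguments, other than $x_0^{\le\tau}$ and $x_B^{\le\tau}$, to decisions. The policies of $W(B)$ are exactly the strategies of a single controller that chooses prescriptions from $(x_0^{\le\tau},x_B^{\le\tau})$. Every active agent in $W(B)$ has home $B$ and no further arguments, so $\gamma^\tau$ determines $\alpha_B^\tau$. The decision $\alpha_0^\tau$ is a fixed function of $x_0^{\le\tau}$.

Let $y$ collect the variables of all remaining cells. By (2), the probability of a trajectory has the form

$$f_1(x_0^{\le\tau},x_B^{\le\tau},\gamma^{<\tau})\;f_2(x_0^{\le\tau},y^{\le\tau}),$$

where $f_2$ does not depend on the controller's strategy. Given the controller's history, the law of $y^{\le\tau}$ thus depends only on $x_0^{\le\tau}$. It follows that the expected reward and the law of $(x_0^{\tau+1},x_B^{\tau+1})$ depend only on $(x_0^{\le\tau},x_B^\tau,\gamma^\tau)$. The controller faces a finite MDP with state $(x_0^{\le\tau},x_B^\tau)$, and an optimal Markov policy makes the replacement. Earlier replacements persist, since prescriptions use only the current arguments.

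*Step 3: clustering public histories* (using the coordinator of [16]). We treat the components one at a time. For $K$, fix the policies of the agents outside $W(K)$. A prescription now gives each agent in $W(K)$ a map from its current arguments other than $x_0^{\le\tau}$ to decisions.

No active agent of another component belongs to $W(K)$. The other components therefore evolve independently of $K$ and of the prescriptions. An active agent of $K$ has at most one remaining argument, the current variable of its block. Choosing prescriptions is thus a POMDP with state $(x_0,(x_B)_B)$ and observation $x_0$. Its reward is $r^\tau$ averaged over the trajectories of the other components, and its number of states $\sigma$ is bounded in terms of $G$ and $m$.

The current joint policy is feasible in this POMDP. By Lemma 1, at a loss of at most $\varepsilon/|F|$, we can replace the argument $x_0^{\le\tau}$ by a cluster $\theta_K^\tau$. This cluster is computed from $\theta_K^{\tau-1}$ and $x_0^\tau$, and takes at most $\lceil2H^2|F|/\varepsilon\rceil^\sigma$ values. If $K$ has no blocks, the POMDP is an MDP, and $\theta_K^\tau=x_0^\tau$ loses nothing. There are at most $|F|$ components, so the total loss is at most $\varepsilon$, and it is zero in class I.

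*Step 4: execution.* At stage $t=\tau+D$, agent $i$ stores its recent part, the variables $x_P^\tau$ of the cells it sees, and the clusters $\theta_K^\tau$ of their components. Before stage $D$ it stores only the recent part.

These data determine its action, and also the decisions of all agents with homes in those cells. Together with the next observation they determine $s_{O_i}^{\tau+1}$, and hence the next stored data. The width is at most a constant times the product of the numbers of values of the $\theta_K^\tau$. This gives both bounds. □

**Proof of Lemma 3.** Run $\pi$ in the chain instance. If an episode begins in round $r_0$, let $Y_{r_0}$ be the total payoff, within the horizon, of the ideal episode that starts from the actual past and uses the same signals and survival coins. Otherwise let $Y_{r_0}=0$.

Call round $r$ *tainted* if a false report is made in some round $r'\le r$ and some signal does not restart in rounds $r'+1,\dots,r$.

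Suppose $r$ is untainted. Then every signal has restarted since the last false report, if there was one. A truthful update at a restart of either of its signals overwrites a flag. So in round $r$ all flags are as they would be under truthful reports. In particular, they are all raised only if the last restarts of all signals coincide, that is, only if $r$ lies in an episode. If $r$ does lie in an episode, no false report has been made in it so far, and the actual run agrees with the ideal episode through round $r$.

Episodes are disjoint and payoffs lie in $[-1,1]$. The actual total payoff is therefore at most $\sum_{r_0}Y_{r_0}$ plus twice the number of tainted rounds.

Future restarts are independent of the past, and each signal waits $L$ rounds on average. A round with a false report thus taints at most $(\ell+1)L$ rounds in expectation. It also costs 1, and $2\rho(\ell+1)L=1$. Hence

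$$V(\pi)\le\rho\sum_{r_0}\mathbb E[Y_{r_0}],$$

with equality for the truthful policy $\pi^\circ$.

In each round after the first, an episode begins with probability $L^{-(\ell+1)}$, independently of the past. At least $\lfloor h/\Lambda\rfloor-1-t^*\ge h/(2\Lambda)$ of these rounds leave room for ages $0,\dots,t^*$. Applying (b) to them and (a) to the rest gives

$$V(\pi^\circ)-V(\pi)\ge\rho\,L^{-(\ell+1)}\,\Delta\,\frac h{2\Lambda},$$

which implies (1). □

The next two proofs use two facts about an ideal episode with a fixed past. First, while it is alive, the flags have fixed values, so an agent's observations are a fixed function of the signals it sees. Second, since $D<\Lambda$, observations received after the round of age $t$ involve only signals of ages $t$ and later.

**Proof of Theorem 4.** Let agent 1 see $u$ but not its neighbor $v$. Use the chain $v,u$ with $L=2$.

The signal in $v$ holds a fresh uniform bit $\beta_t$ in each round, together with the previous bit if it has not restarted. The signal in $u$ holds a fresh uniform letter from $\{0,1,\mathsf H\}$ in each round without a restart. On letter $\lambda$, the flag survives with probability $M_\lambda(\beta_{t-1},\beta_t)/2$, where

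$$M_0=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad M_1=\begin{pmatrix}1&1\\0&2\end{pmatrix},\qquad M_{\mathsf H}=\begin{pmatrix}2&0\\0&1\end{pmatrix}.$$

Agent 1 names a bit. The payoff is $+1$ if it equals $\beta_t$ and $-1$ otherwise.

The probability that an ideal episode is alive at age $t$, with letters $\lambda_1,\dots,\lambda_t$ and $\beta_t=b$, is

$$\tfrac12\,48^{-t}\,\big[(1,1)M_{\lambda_1}\cdots M_{\lambda_t}\big]_b. \tag{3}$$

Let $\pi^\circ$ report truthfully and name the bit with the larger entry. Then (a) of Lemma 3 holds for every policy.

The ratio $x$ of entry 1 to entry 0 starts at 1. The three letters map it to $2x$, $2x+1$ and $x/2$. For integers $0\le y,z<2^\nu$, let $\langle y\rangle$ and $\langle z\rangle$ be their $\nu$-bit expansions, most significant bit first. The word

$$\langle y\rangle\ \mathsf H^{\nu}\ \langle z\rangle\ 1\ \mathsf H^{\nu+2}$$

has length $t^*=4\nu+3$ and leads to

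$$x=\frac{2^{\nu+1}+2(y+z)+1}{2^{\nu+2}}.$$

This is greater than 1 if $y+z\ge2^\nu$ and less than 1 otherwise.

With fewer than $2^\nu$ clusters, two prefixes $\langle y\rangle\mathsf H$ and $\langle y'\rangle\mathsf H$ with $y<y'$ leave agent 1 in the same cluster at the end of age $\nu+1$. Complete both words with $z=2^\nu-y'$. All later observations agree, so the agent names the same bit at age $t^*$. For one of the two words this is the less likely bit.

The bracketed entries in (3) are distinct integers, so the shortfall is at least $\Delta=48^{-t^*}$. Lemma 3 with $\ell=1$ completes the proof. □

**Proof of Theorem 5.** Use the chain $v,p_0,\dots,p_k$, so that $\ell=k+1$. Put $q=1-1/L$ and $\eta=1/(2L)$. The signals are:

- in $v$, a bit $\beta$, drawn uniformly at each restart and then held;
- in each of $p_0,\dots,p_{k-1}$, a *timer*, which is *waiting* after a restart, *rings* with probability $1/L$ at each step taken while waiting, and is *done* from the next round on;
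- in $p_k$, a fresh uniform bit $Z_t$ in each round without a restart.

The timer in $p_{k-1}$ also holds a bit $\xi$, drawn uniformly at each of its restarts. The flags survive as follows.

- The flag between two timers survives if and only if they have the same status.
- The flag between $p_{k-1}$ and $p_k$ survives unless the timer rings and $\xi\ne Z_t$.
- The flag between $v$ and $p_0$ survives with probability $q$ if $\beta=0$ and the timer is not done, or if $\beta=1$ and it is done. Otherwise it survives surely.

The payoff is zero unless the timer in $p_0$ is done. In that case agent 2 guesses a bit, and agent 1 either names a bit or *calls*. Naming a bit pays $+1$ if it equals $\beta$ and $-1$ otherwise. Calling pays $\eta$ if the guess of agent 2 equals $\xi$, and 0 otherwise. No domain or action set depends on $L$.

*The best payoff at each age.* Fix the past of an ideal episode. A nonzero payoff at age $t$ requires that all timers rang at the same age $j$, with $1\le j<t$, and that $\xi=Z_j$. Consider the event that the episode is alive at age $t$ with ringing age $j$, with $(Z_1,\dots,Z_t)=z$ and with $\beta=b$. Its probability is

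$$\omega_{j,t}\,2^{-t}\cdot\begin{cases}q^{\,j}&\text{if }b=0,\\ q^{\,t-j}&\text{if }b=1,\end{cases}\qquad\text{where}\quad\omega_{j,t}=\frac14\,q^{(k+2)t}\Big(\frac{q^{\,j-1}}L\Big)^{k}. \tag{4}$$

The three terms of $\omega_{j,t}$ account for the values of $\beta$ and $\xi$, the absence of restarts, and the timers.

The triple $(j,z,b)$ determines all signals. Agent 1 does not see $v$, so its action does not depend on $b$. Agent 2 sees no timer, so its guess is a function $\hat z_t(z,b)$ that does not depend on $j$.

If $t\ne2j$, then

$$\frac{|q^j-q^{t-j}|}{q^j+q^{t-j}}\ \ge\ \frac{1-q}{1+q}\ \ge\ \eta .$$

Given $(j,z)$, naming the likelier bit is therefore at least as good as calling, whatever agent 2 guesses. If $t=2j$, the two values of $b$ are equally likely. Naming a bit then has expected payoff 0, while calling pays $\eta$ exactly when $\hat z_{2j}(z,b)=z_j$.

Let $\pi^\circ$ be the following truthful policy. Agent 1, who sees the first timer, calls if $t=2j$ and otherwise names the likelier bit. Agent 2 guesses $Z_{t/2}$ at every even age $t>0$. The preceding paragraph shows that (a) of Lemma 3 holds for every policy. It also shows that the shortfall at age $2j$ is at least

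$$\eta\,\omega_{j,2j}\,q^j\sum_{b\in\{0,1\}}\Pr_z\big[\hat z_{2j}(z,b)\ne z_j\big], \tag{5}$$

where $z$ is uniformly distributed.

*The shortfall with few clusters.* Since $q^L\ge1/4$, for $L\le j<2L$ we have

$$\omega_{j,2j}\,q^j\ \ge\ \tfrac14\,L^{-k}q^{(6k+10)L}\ \ge\ 4^{-(6k+11)}L^{-k}. \tag{6}$$

Let $z$ be uniform in $\{0,1\}^{4L}$. Fix $b$ and condition on $z_{2L},\dots,z_{4L}$. The vector of guesses $(\hat z_{2j})_{L\le j<2L}$ is then determined by the cluster of agent 2 at the last stage of age $2L$. It takes at most $\frac12e^{L/8}$ values.

The vector $(z_j)_{L\le j<2L}$ is still uniform. By Hoeffding's inequality, it lies within Hamming distance $L/4$ of any fixed vector with probability at most $e^{-L/8}$. By a union bound, with probability at least $1/2$ more than $L/4$ guesses are wrong. Hence

$$\sum_{j=L}^{2L-1}\Pr_z\big[\hat z_{2j}(z,b)\ne z_j\big]\ge L/8 .$$

Together with (5) and (6), this gives (b) of Lemma 3 with $t^*=4L$ and $\Delta=4^{-(6k+11)}L^{-k}/8$. The theorem follows from (1), with $c_G=4^{-(6k+11)}/(32\Lambda(k+2))$. □

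**Proof of Corollary 7.** Suppose that $|W(K)|\le1$ for all $K$. The readings of an agent with $O_i=\emptyset$ are independent noise and can be ignored. For every other agent $i$, add a factor that holds its reading. This factor is initially blank, reads $O_i$ from $s'$, and is seen by $i$ alone. The original factors are seen by nobody.

Group the new factor of agent $i$ with the old components that $i$ senses. These groups are disjoint, and every new family lies in one group or in an unsensed component. Each new component thus contains at most one observed factor, which is public. Every mixed edge contains such a factor, so Theorem 2 applies.

Now suppose that agents 1 and 2 sense the same component, and take $u\in O_1$ in it. We repeat the construction for Theorem 5 with $D=0$.

If $u\notin O_2$, take a shortest path $u=p_0,\dots,p_k$ to $O_2$, and store $\beta$ and its flag in $u$. Each sensor displays everything in its factors except $\beta$, which is also omitted from the reports.

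If $u\in O_2$, take $k=1$, store all signals and flags in $u$, and omit the reports. Show only the timer to agent 1, and only the signal $Z$ to agent 2.

In both cases agent 1 observes the first timer but not $\beta$, and agent 2 observes $Z$ but no timer. The proofs of Lemma 3 and Theorem 5 apply unchanged. □

**Proof of Theorem 8.** Suppose that the nonempty audiences in each component are equal. Then every factor is public or unseen, so $G$ is in class I or II and nobody sees a block.

Run Step 3 of the proof of Theorem 2 with an optimal POMDP policy that depends only on the belief, in place of Lemma 1. Nothing is lost, and $\theta_K^\tau$ is the conditional law of $s_K^\tau$ given the history of $K_0$. Treating later components does not change the policies of the active agents of $K$, so this description remains valid. Components evolve independently, so $\theta_K^\tau$ is a marginal of the individual belief of every agent in $W(K)$. The resulting policy is belief-based.

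Conversely, suppose that two nonempty audiences in one component differ. Then some factor $u$ is seen by an agent 1 but not by an agent 2 who sees part of that component. Let $u=p_0,\dots,p_k$ be a shortest path to $O_2$. We build an instance with horizon 3, in which every factor also counts the stage.

At stage 0, each $p_j$ holds an independent uniform bit $x_j$. Factor $u$ also holds a permanent bit $\beta$, equal to $x_0$ with probability $3/4$. Agents report the bits $x_j$ that they see, and the reward is $-1$ if any report is false. On entering stage 1, permanent flags placed as in Definition 2 record whether $x_{j-1}=x_j$. On entering stage 2, all $x_j$ are erased. Agents 1 and 2 then choose bits $a_1,a_2$. If all flags are raised, the reward is

$$\tfrac14\big(\mathbf 1[a_2=\beta]+\mathbf 1[a_1=a_2]\big).$$

An optimal policy reports truthfully with probability 1. Otherwise, correcting its reports would leave truthful runs unchanged and raise the total reward of the others from at most $-1/2$ to at least 0.

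When all flags are raised, agent 2 knows $x_0$ and nothing more about $\beta$. The first term has maximal expectation only for $a_2=x_0$, and the second only for $a_1=a_2$. Both can be achieved together, so optimality requires $a_1=x_0$ on this event.

The state at stage 2 is determined by $\beta$ and the differences $x_{j-1}\oplus x_j$, which are jointly independent of $(x_0,\beta)$. The history of agent 1 amounts to $(x_0,\beta)$ and a function of those differences. For fixed $\beta$, its two histories in which all bits agree therefore induce the same belief. They require different actions, so no optimal policy is belief-based. □
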